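# On stationarity and the size of intervention effects in time series

Claude

*Autonomous unpublished manuscript*

**Abstract** Stationarity is usually imposed on a causal time series model for convenience. We ask what it implies for the size of the effect of an intervention, in the framework of Eichler and Didelez (2010), with arbitrary latent components and without Markov or mixing assumptions. If a binary outcome changes with probability $\rho$ per step, then interventions at $K$ points in time, with chi-square divergence $\chi^2$ from the natural regime, change its mean by at most $(K\chi^2\rho)^{1/2}$ at every horizon. The constant is best possible. For a fixed intervention rule with uniform overlap, we then determine the largest effect compatible with a given law of the outcome series. It is the value of an optimal transport problem between the outcome and independent coin tosses. Up to factors depending only on $K$ and the overlap, it equals an integral of a rate–distortion function of the outcome. This bound holds for every integrable outcome. It is approached at long horizons whenever the mutual information between the present and the past of the outcome is finite. Under similar conditions, the same quantity gives the order of the effect that bounded latent confounding can hide behind observed Granger noncausality.

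**Keywords** Causal inference · Granger causality · Optimal transport · Rate–distortion theory · Sensitivity analysis · Stationarity

## 1 Introduction

Granger (1969) defines causal relations between time series through prediction, whereas the decision theoretic approach defines them through the consequences of interventions (Dawid 2002). Eichler and Didelez (2010) connect the two views. They consider a multivariate series, possibly with latent components, whose conditional distributions are stable under intervention, and give back-door and front-door criteria for computing the average causal effect from the observable components. They take the natural behaviour of the system to be stationary, but only as a simplification.

Stationarity nevertheless has causal content. Suppose that the value which an intervention imposes also occurs naturally. In a stationary system it then occurs again and again, and each occurrence has on average the same consequences. The outcome series has to accommodate all of these, and a series that rarely changes has little room to do so. This suggests a question which, as far as we know, has not been asked: *given only the natural law of the outcome series, how large can the average causal effect be?* An answer would apply however strongly the back-door and front-door criteria fail.

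Two existing lines of work give upper bounds. The first is sensitivity analysis, which limits the influence of latent variables on the treatment (Tan 2006) or limits their entropy (Jiang et al. 2023). For a single treatment and outcome, sharp bounds in Tan's model are due to Dorn and Guo (2023). They can be applied to a time series horizon by horizon, but they do not use the fact that the same mechanism operates at all times. Kallus and Zhou (2020) do use stationarity, for the long-run value of a policy in a Markov model with restricted confounder dynamics. The second line bounds a response by the spectral density of the outcome. This inequality is used for linear models by Plagborg-Møller and Wolf (2022), and is proved for the linear response of Markov processes by Dechant (2025). It depends on second moments only.

We find the best possible bound, which can be smaller than either of these by an arbitrarily large factor. For a binary outcome we first obtain an explicit inequality, with optimal constant, in terms of its switching rate. For a general outcome with finite mutual information between present and past, we identify the largest possible effect under uniform overlap exactly, and show that its order is determined by how well the outcome can be compressed. Finally, we show that an effect of this order can be present even though the treatment is Granger noncausal for everything else that is observed.

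Our tools come from elsewhere. The explicit inequality splits a martingale into a bounded part and a part of small variation, an idea found in Pisier and Xu (1988) and in the theory of truncated variation (Łochowski and Miłoś 2013). Its extremal example is a discrete relative of the Brownian extrema of Neveu and Pitman (1989). Optimal transport between stationary processes goes back to Ornstein and to Gray et al. (1975), and we use a coupling of Marton (1996). The rate–distortion estimate rests on the theorem of Bednorz and Latała (2014) and on a lifting argument that Liu (2025) used for Gaussian processes. What we add is the causal problem, its reduction to a transport problem, and the systems that attain the bounds.

The paper is organised as follows. Section 2 describes the framework. Section 3 presents the bounds and their sharpness. Section 4 treats effects that are hidden behind Granger noncausality. We close with a discussion, and all proofs are given in an appendix.

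## 2 Interventions in stationary time series

Let $X=X_V=\{X_V(t),t\in\mathbb Z\}$ be a time series with a finite set $V$ of real-valued components, any of which may be discrete or latent. For $A\subseteq V$ we write $\bar X_A(t)=\{X_A(u),u\le t\}$, and $\mathcal F_t$ is the $\sigma$-algebra generated by $\bar X_V(t)$. We intervene in the component $X_a$. The outcome is $Y=X_b$, and we assume throughout that $\mathbb E|Y(0)|<\infty$.

### 2.1 Stability and overlap

A strategy $s$ consists of a schedule $\tau=\{t_1<\dots<t_K\}$ and, for each $t\in\tau$, a rule giving the distribution of $X_a(t)$ as a function of the past. This covers atomic, conditional and random interventions. We write $\mathbb P$ for the law of the system without intervention and $\mathbb P_s$ for its law under $s$.

**Assumption**

- (S1) $X_V$ is strictly stationary under $\mathbb P$.
- (S2) Under $\mathbb P_s$ the law of $\bar X_V(t_1-1)$ is unchanged. So are the conditional laws, given $\mathcal F_{t-1}$, of $X_V(t)$ for $t\notin\tau$ and of $X_{V\setminus\{a\}}(t)$ for $t\in\tau$. For $t\in\tau$, the value $X_a(t)$ is drawn from the prescribed rule, independently of $X_{V\setminus\{a\}}(t)$ given $\mathcal F_{t-1}$.
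- (S3) At time $t_k$, the rule has a density with respect to the natural conditional law of $X_a(t_k)$ given $\mathcal F_{t_k-1}$ and $X_{V\setminus\{a\}}(t_k)$. Its value at $X_a(t_k)$ is denoted by $w_k$.

Assumption (S2) is the stability assumption of Eichler and Didelez (2010). It determines $\mathbb P_s$ from $\mathbb P$, so every stationary series defines a *system*. We do not impose their technical conditions (T2) and (T3), which serve their graphical calculus. By (S1) we may take $t_1=0$. Assumptions (S2) and (S3) give

$$
\frac{d\mathbb P_s}{d\mathbb P}=w=\prod_{k=1}^K w_k,\qquad \mathbb E(w_k\mid\mathcal F_{t_k-1})=1, \tag{2.1}
$$

where $w_k$ is $\mathcal F_{t_k}$-measurable.

**Definition 2.1** (*Divergence and overlap*) The *divergence* of $s$ is $\chi^2=\mathbb E(w-1)^2$. The strategy has *overlap* $\varepsilon\in(0,1)$ if $w_k\le1/\varepsilon$ for all $k$. It is *homogeneous* if it uses the same rule, shifted in time, at every point of $\tau$.

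Every single intervention is homogeneous. Setting a discrete $X_a(t)$ to $x$ has overlap $\varepsilon$ when

$$
\mathbb P\big(X_a(t)=x\mid\mathcal F_{t-1},X_{V\setminus\{a\}}(t)\big)\ge\varepsilon .
$$

Overlap $\varepsilon$ implies $\chi^2\le\varepsilon^{-K}-1$. Both quantities refer to the whole system, including its latent components.

### 2.2 Effects and information

**Definition 2.2** (*Average causal effect*) For $h>t_K$, the average causal effect of $s$ on the outcome at horizon $h$ is

$$
\mathrm{ACE}_s(h)=\mathbb E_sY(h)-\mathbb EY(h)=\mathbb E\{(w-1)Y(h)\}.
$$

Some of our sharpness results, but none of our upper bounds, need one more condition on a subprocess $X_R$. Here $I$ denotes mutual information.

- (F) $I\big(X_R(0);\bar X_R(-1)\big)<\infty$.

Condition (F) holds for every stationary series with finitely many values. It also holds for every stationary Gaussian series with nonsingular one-step prediction covariance. It does not require ergodicity.

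## 3 Bounds on effects of interventions

All bounds in this section depend on the data only through the law of the outcome series. The treatment need not even be recorded.

### 3.1 Switching bound

**Theorem 3.1** (Switching bound) *Suppose that (S1)–(S3) hold, that $\chi^2<\infty$, and that $Y$ takes values in $[0,1]$. Let $\rho=\mathbb E|Y(1)-Y(0)|$. Then, for every $h>t_K$,*

$$
|\mathrm{ACE}_s(h)|\le\sqrt{K\chi^2\rho}. \tag{3.1}
$$

*For every $K$, the ratio of the two sides can be arbitrarily close to one in a bivariate system with binary outcome. For $K=1$ and any $\varepsilon\in(0,1)$, this can be achieved by setting a randomised Bernoulli$(\varepsilon)$ treatment to one.*

For a binary outcome, $\rho$ is the probability of a change between consecutive times. Suppose, for instance, that a patient's state changes on average once in a thousand days, and that a treatment is given each day with probability at least one half, whatever the history. If the system is stationary, then enforcing the treatment on one day cannot alter the probability of the state on any later day by more than $0.032$.

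*Example 3.2* Let the treatments be fair coin tosses. A counter with levels $0,\dots,m$ moves up after treatment one and down after treatment zero. A move that would leave this range is cancelled and called an overflow. Let $Y^*(t)=1$ if the first overflow at or after time $t$ is at the top, and $Y^*(t)=0$ otherwise.

The level of the counter is uniformly distributed, so overflows have probability $1/(m+1)$. By the gambler's ruin formula, the next overflow is at the opposite end with probability $1/(m+2)$. Hence $Y^*$ switches at rate $\rho=1/\{(m+1)(m+2)\}$. The same formula shows that setting $X_a(t)=1$ raises the mean of $Y^*(t)$ by $1/(m+2)$. Since $\chi^2=1$, an outcome that reports $Y^*$ after a long delay nearly attains (3.1) when $m$ is large.

### 3.2 Exact bound

The switching rate is only one feature of the outcome. To use its whole law, we compare it with a sequence of coin tosses.

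**Definition 3.3** (*Transport bound*) Let $B(1),B(2),\dots$ be independent Bernoulli$(\varepsilon)$ variables, and put

$$
\beta_j=\varepsilon^{-K}\prod_{t\in\tau}B(j+t)-1 .
$$

Define

$$
W_n(\varepsilon,\tau)=\frac1n\sup\mathbb E\sum_{j=1}^n\beta_jY(j),\qquad W(\varepsilon,\tau)=\inf_nW_n(\varepsilon,\tau),
$$

where the supremum is over all couplings of $(Y(1),\dots,Y(n))$ with $(B(1),\dots,B(n+t_K))$. We abbreviate $W=W(\frac12,\{0\})$.

Restricting a coupling to two consecutive blocks shows that $nW_n$ is subadditive, so the infimum is also the limit. If $Y$ has finitely many values, each $W_n$ is the value of a linear programme. For an outcome in $\{0,1\}$ we have $W=\frac12-\bar d$, where $\bar d$ is Ornstein's distance between $Y$ and fair coin tossing.

**Theorem 3.4** (Exact bound) *Fix the law of $Y$, a schedule $\tau$ and $\varepsilon\in(0,1)$.*

(i) *In every system satisfying (S1)–(S3) whose outcome has this law, every homogeneous strategy with schedule $\tau$ and overlap $\varepsilon$ satisfies*

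$$
\mathrm{ACE}_s(h)\le W(\varepsilon,\tau)\quad\text{for all }h>t_K .
$$

(ii) *Suppose that $Y$ satisfies (F), and let $\eta>0$. For every sufficiently large $h$ there is a bivariate stationary system $(X_a,Y)$ with the following properties. The outcome has the given law. The treatment $X_a(t)$ is Bernoulli$(\varepsilon)$ and independent of $(\bar X_a(t-1),\bar Y(t))$. Setting $X_a$ to one throughout $\tau$ gives $\mathrm{ACE}_s(h)\ge W(\varepsilon,\tau)-\eta$.*

The smallest possible effect is obtained by applying the theorem to $-Y$. The systems in part (ii) are sequentially randomised trials. Thus latent confounding and feedback cannot produce any effect larger than those which randomised trials can approach.

The first term $W_1(\varepsilon,\{0\})$ is the mean of the upper $\varepsilon$-tail of $Y(0)$ minus its overall mean. This is the kind of bound on which sensitivity analysis for a single treatment is built. The gain from stationarity lies in the passage from $n=1$ to $n=\infty$.

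Condition (F) cannot simply be dropped. An ideal low-pass filter of Gaussian white noise is correlated with the signs of that noise, so it has $W>0$. But it is determined by its own past, and by (2.1) all effects on it vanish.

*Example 3.5* Let $Y$ be the symmetric Markov chain on $\{0,1\}$ with switching probability $\rho\in(0,\frac12]$. Then

$$
\tfrac12\sqrt\rho\le W\le\sqrt\rho . \tag{3.2}
$$

The upper bound follows from Theorems 3.1 and 3.4 (ii). For the lower bound, cut time into stretches with independent geometric lengths $G$ of mean $1/(2\rho)$. On each stretch let $Y$ be the majority of the fair coins $B$, breaking ties at random. This gives the required chain. If $S_n$ denotes simple random walk, then $\mathbb E|S_{n+1}|-\mathbb E|S_n|=\mathbb P(S_n=0)$, and therefore

$$
W\ge\frac{\mathbb E|S_G|}{2\,\mathbb EG}=\rho\sum_{n\ge0}(1-2\rho)^n\,\mathbb P(S_n=0)=\frac12\sqrt{\frac{\rho}{1-\rho}} .
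$$

It matters that the whole system is stationary, and not just the outcome. A non-stationary system could use $X_a(0)$ as the value of $Y$ on the stretch that covers one particular distant time $h$, whenever that stretch starts after time zero. The effect would then be close to $\frac12$.

### 3.3 Rate–distortion law

We next describe which property of the outcome makes the transport bound large or small.

**Definition 3.6** (*Rate–distortion integral*) For $r>0$ let

$$
\Phi(r)=\lim_{n\to\infty}\frac1n\inf\Big\{I\big(Y(1),\dots,Y(n);\hat Y\big)+\sum_{j=1}^n\mathbb E\min\Big(1,\frac{(Y(j)-\hat Y_j)^2}{r^2}\Big)\Big\},
$$

where the infimum is over all random vectors $\hat Y\in\mathbb R^n$ defined jointly with $Y$. Put $J=\int_0^\infty\Phi(r)\,dr$.

The function $\Phi$ is the Lagrangian form of the rate–distortion function for truncated squared error. It measures the cost, per unit of time, of describing the outcome at resolution $r$.

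**Theorem 3.7** (Rate–distortion law) *There is a universal constant $C$ such that, for every integrable stationary outcome, every $\varepsilon\le\frac12$ and every schedule with $K$ points,*

$$
\frac{J}{CK^2}\le W(\varepsilon,\tau)\le C\varepsilon^{-K}J .
$$

Under (F), and for fixed $K$ and $\varepsilon$, the largest possible effect is therefore of the order $J$. This holds for each individual law of the outcome, with constants that do not depend on that law.

**Corollary 3.8** *Let $Y$ have finitely many values. There is a system with this outcome law in which some single intervention with positive overlap has a non-zero average effect if and only if $Y$ has positive entropy rate.*

*Example 3.9* For a single intervention, the time shifts of $w-1$ form a white noise. If $Y$ has spectral density $f$, the argument of Plagborg-Møller and Wolf (2022) and Dechant (2025) therefore gives

$$
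|\mathrm{ACE}_s(h)|\le\frac{\chi}{\sqrt{2\pi}}\int_{-\pi}^{\pi}\sqrt{f(\lambda)}\,d\lambda . \tag{3.3}
$$

For the chain of Example 3.5 and small $\rho$, this is of order $\chi\sqrt\rho\,\log(1/\rho)$, which exceeds (3.1) by an unbounded factor.

The difference can be greater. Let $\alpha$ and $\gamma$ be independent and uniform on $[0,1]$, and let $Y(t)$ indicate that the fractional part of $\alpha+\gamma t$ is below $\frac12$. These variables are pairwise independent, so (3.3) equals $\chi/2$, as it does for coin tossing. However, only polynomially many words of length $n$ can occur. The entropy rate is zero, and so is the transport bound.

## 4 Effects under Granger noncausality

Now suppose that a subprocess $X_S$ is observed, where $S=\{a\}\cup R$, $a\notin R$ and $b\in R$. Let $X_a$ take values in $\{0,1\}$. Recall that $X_a$ is Granger noncausal for $X_R$ with respect to $X_S$ if

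$$
X_R(t+1)\perp\!\!\!\perp\bar X_a(t)\mid\bar X_R(t)\quad\text{for all }t. \tag{4.1}
$$

If $X_S$ is itself stable, then (4.1) rules out an effect on $Y$ at any horizon (cf. Eichler and Didelez 2010, Corollary 4.7). We ask how large the effect can be when stability holds only for a larger system. The strength of confounding is limited as in Tan (2006).

**Definition 4.1** (*$\Gamma$-extension*) For $V\supseteq S$ let

$$
\pi_V(t)=\mathbb P\big(X_a(t)=1\mid\bar X_V(t-1),X_{V\setminus\{a\}}(t)\big).
$$

A stationary system $X_V$ is a *$\Gamma$-extension* of $X_S$ if it contains $X_S$ as a subprocess and the odds of $\pi_V(t)$ and $\pi_S(t)$ differ by at most a factor $\Gamma$. Let $\mathcal I_h$ be the set of values taken, over all $\Gamma$-extensions, by the contrast $\mathrm{ACE}_1(h)-\mathrm{ACE}_0(h)$ between setting $X_a(0)$ to one and to zero.

**Theorem 4.2** (Hidden effects) *Let $X_S$ be stationary with $\varepsilon\le\pi_S(t)\le1-\varepsilon$. For $\Gamma>1$ put*

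$$
M=1+\Gamma\,\frac{1-\varepsilon}{\varepsilon},\qquad \delta=\frac{\varepsilon}{1-\varepsilon}\cdot\frac{\Gamma-1}{\Gamma+1}.
$$

(i) *For every $h\ge1$ we have $\mathcal I_h\subseteq[-MW,MW]$.*

(ii) *Suppose also that (4.1) holds and that $X_R$ satisfies (F). Then there are numbers $\eta_h\to0$ such that $\mathcal I_h$ contains every number of absolute value at most $\delta W-\eta_h$.*

Under the conditions of part (ii), with $\varepsilon$ and $\Gamma$ fixed, the identified set at long horizons thus has diameter of order $J$. This order depends only on the outcome. It does not depend on the other observed series or on how the treatment responds to them.

*Example 4.3* Let $Y$ be the chain of Example 3.5, and let the observed treatments be fair coin tosses independent of $Y$. Treat one horizon $h$ on its own, with the observed history as covariates. The conditional mean of $Y(h)$ tends to $\frac12$, and the sharp interval of Dorn and Guo (2023) for the contrast tends to $\pm(\Gamma-1)/(2\Gamma)$, whatever the value of $\rho$.

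By (3.2) and Theorem 4.2, the set $\mathcal I_h$ lies within $\pm(1+\Gamma)\sqrt\rho$, and the order $\sqrt\rho$ is attained for large $h$. For $\Gamma=2$ and $\rho=10^{-4}$, stationarity narrows the interval from $\pm0.25$ to at most $\pm0.03$.

## 5 Discussion and conclusions

Once overlap is assumed, stationarity is a substantive causal assumption. A brief intervention can move a persistent or highly compressible outcome only slightly, and Theorems 3.4 and 3.7 say by how much. This can be used in two ways. Where stationarity and overlap are credible, the bounds hold without any adjustment for confounding. Where an experiment finds a larger effect, it refutes the conjunction of stationarity, stability and overlap, and no choice of latent series can repair this.

Part of the argument survives without stationarity. Lemma B.1 below bounds the average over time of the effects of single interventions at a given lag, in terms of the average divergence and the average switching rate. Time averages of this kind are common estimands in time series experiments (Bojinov and Shephard 2019). Stationarity is what turns a bound on the average into a bound on each effect.

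The results have several limitations. Assumption (S3) excludes atomic interventions in a continuous variable, and overlap with respect to latent series cannot be checked from observational data. The extremal systems depend on the horizon, and we do not claim that they satisfy conditions (T2) and (T3) of Eichler and Didelez (2010). At a fixed short horizon our bounds are valid but need not be attained. Finally, we have not determined the best dependence on $\varepsilon$, $K$ and $\Gamma$ in Theorems 3.7 and 4.2, nor proved the lower bound of Theorem 4.2 without (4.1).

## Appendix

### A. Information and Bernoulli processes

We use natural logarithms and standard facts about entropy $H$ and mutual information (Cover and Thomas 2006; Gray 2011). These are the chain rule, data processing, continuity along increasing $\sigma$-algebras, and the inequalities of Pinsker and Fano. We also need the three statements below, in which $\xi$ is a vector of independent fair signs.

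- (A1) If a bounded random vector $\Delta$ is a function of a random element $Q$, and $r>0$, then
$$
\mathbb E\langle\xi,\Delta\rangle\le rI(\xi;Q)+\mathbb E\|\Delta\|_2^2/(2r).
$$
This is the Donsker–Varadhan inequality combined with $\cosh x\le e^{x^2/2}$.

- (A2) Let $\mu$ be a law on $q$ points whose probabilities are multiples of $1/N$. At least $(N+1)^{-q}e^{NH(\mu)}$ sequences of length $N$ have empirical law $\mu$ (Cover and Thomas 2006, Theorem 11.1.3).

- (A3) There is a universal constant $C_0$ with the following property. For every finite non-empty $T\subset\mathbb R^d$ there are a map $y\mapsto y'$ from $T$ to $\mathbb R^d$ and non-empty sets $T_k\subset\mathbb R^d$ with $|T_k|\le2^{2^k}$, $k\ge0$, such that for all $y\in T$
$$
\|y-y'\|_1+\sum_{k\ge0}2^{k/2}\min_{z\in T_k}\|y'-z\|_2\le C_0\,\mathbb E\max_{x\in T}\langle\xi,x\rangle .
$$
This is Theorem 1.1 of Bednorz and Latała (2014), combined with the majorising measure theorem (Talagrand 2014).

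For an integrable random vector $Y\in\mathbb R^n$, let $m(Y)$ be the supremum of $\mathbb E\langle\xi,Y\rangle$ over all couplings of $\xi$ and $Y$. Further put

$$
c_r(y)=\sum_i\min(1,y_i^2/r^2),\qquad \Phi_Y(r)=\inf_{\hat Y}\big\{I(Y;\hat Y)+\mathbb Ec_r(Y-\hat Y)\big\},
$$

and $J(Y)=\int_0^\infty\Phi_Y(r)\,dr$. The function $\Phi_Y$ is non-increasing, and

$$
c_r(x+y)\le2c_r(x)+2c_r(y),\qquad\int_0^\infty c_r(y)\,dr=2\|y\|_1 . \tag{A.1}
$$

### B. Proofs

**Lemma B.1** *Let $D_1,\dots,D_n$ be square integrable martingale differences. Let $Y_1,\dots,Y_n$ be arbitrary random variables in $[0,1]$ on the same space. Then*

$$
\Big|\mathbb E\sum_{j=1}^nD_jY_j\Big|^2\le\Big(\sum_{j=1}^n\mathbb ED_j^2\Big)\Big(\frac12+\sum_{j<n}\mathbb E|Y_{j+1}-Y_j|\Big).
$$

*Proof* Fix $c>0$ and put $Z_0=0$. Let $Z_j$ be the point of $[-c,c]$ nearest to $Z_{j-1}+D_j$, and let $L_j=Z_{j-1}+D_j-Z_j$ be the overflow. Then $Z_jL_j=c|L_j|$ and $\mathbb EZ_{j-1}D_j=0$. Squaring $Z_{j-1}+D_j=Z_j+L_j$ gives

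$$
\mathbb EZ_{j-1}^2+\mathbb ED_j^2=\mathbb EZ_j^2+2c\,\mathbb E|L_j|+\mathbb EL_j^2. \tag{B.1}
$$

Summing over $j$ yields $2c\sum_j\mathbb E|L_j|\le\sum_j\mathbb ED_j^2$. With $y_j=Y_j-\frac12$, summation by parts gives

$$
\sum_jD_jy_j=Z_ny_n+\sum_{j<n}Z_j(y_j-y_{j+1})+\sum_jL_jy_j .
$$

Since $\mathbb ED_j=0$ and $|y_j|\le\frac12$, it follows that

$$
\Big|\mathbb E\sum_jD_jY_j\Big|\le c\Big(\frac12+\sum_{j<n}\mathbb E|Y_{j+1}-Y_j|\Big)+\frac1{4c}\sum_j\mathbb ED_j^2 .
$$

Minimising over $c$ proves the claim. □

*Proof of Theorem 3.1* Write $w-1=\sum_kD^{(k)}$, where $D^{(k)}=w_1\cdots w_{k-1}(w_k-1)$. By (2.1), $D^{(k)}$ is $\mathcal F_{t_k}$-measurable and has conditional mean zero given $\mathcal F_{t_k-1}$. Hence $\sum_k\mathbb E(D^{(k)})^2=\chi^2$, and for each $k$ the time shifts of $D^{(k)}$ are martingale differences.

Apply Lemma B.1 to $n$ consecutive shifts of the pair $(D^{(k)},Y(h))$, divide by $n^2$, and let $n\to\infty$. By stationarity,

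$$
|\mathbb ED^{(k)}Y(h)|^2\le\rho\,\mathbb E(D^{(k)})^2 .
$$

Taking square roots, summing over $k$ and using the Cauchy–Schwarz inequality gives (3.1).

For sharpness, let the $X_a(t)$ be independent Bernoulli$(\varepsilon)$ variables. Put $D_t=X_a(t)/\varepsilon-1$ and $v=\mathbb ED_t^2$. A long enough run of ones brings the recursion of Lemma B.1 to $c$ from any starting point. The recursion therefore has a stationary solution $(Z_t,L_t)$ that is a function of $\bar X_a(t)$. Overflows of both signs occur infinitely often. Let $Y^*(t)$ indicate that the first non-zero term of $L_t,L_{t+1},\dots$ is positive, and let $\rho^*>0$ be its switching rate.

By construction, $L_t(Y^*(t)-\frac12)=\frac12|L_t|$. Moreover, $Y^*(t)\ne Y^*(t+1)$ requires $L_t\neq0$, and so

$$
Z_t\{Y^*(t)-Y^*(t+1)\}=c\,|Y^*(t)-Y^*(t+1)| .
$$

As $|L_t|\le1/\varepsilon$, equation (B.1) gives $v\le(2c+1/\varepsilon)\mathbb E|L_0|$. Using $D_0=Z_0-Z_{-1}+L_0$, stationarity, and the inequality between arithmetic and geometric means, we obtain

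$$
\mathbb ED_0Y^*(0)=c\rho^*+\tfrac12\mathbb E|L_0|\ge\sqrt{v\rho^*}\,\Big(\frac{2c}{2c+1/\varepsilon}\Big)^{1/2}. \tag{B.2}
$$

The left side is bounded, so $\rho^*\to0$ as $c\to\infty$.

Now let $Y(t+h)$ indicate that $L_t,\dots,L_{t+h-1}$ has a non-zero term and that the first such term is positive. Then $Y(t)$ is a function of $\bar X_a(t-1)$, so the treatment is randomised in the system $(X_a,Y)$. Also $\mathbb P\{Y(t+h)\ne Y^*(t)\}\to0$ as $h\to\infty$. Setting $X_a(0)=1$ has $w-1=D_0$ and $\chi^2=v$. The claim for $K=1$ follows from (B.2) on letting first $h$ and then $c$ tend to infinity.

For general $K$, draw $X_a(t)$ from the Bernoulli$(\varepsilon+\theta(1-\varepsilon))$ law at $t=0,\dots,K-1$. Then $w=\prod_t(1+\theta D_t)$ and $\chi^2=Kv\theta^2+O(\theta^4)$. By stationarity,

$$
|\mathbb ED_tY^*(0)-\mathbb ED_0Y^*(0)|\le t\rho^*/\varepsilon .
$$

As $h\to\infty$, the effect therefore converges to a limit of at least $K\theta\{\mathbb ED_0Y^*(0)-K\rho^*/\varepsilon\}+O(\theta^2)$. Let $\theta\to0$ and then $c\to\infty$. By (B.2), the ratio of this limit to $\sqrt{K\chi^2\rho^*}$ tends to one. □

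The next lemma turns an arbitrary coupling into one that respects the order of time, at the price of a delay.

**Lemma B.2** *Let $X_R$ be stationary and satisfy (F), and let $Y$ be one of its components. For each $n>t_K$ there is a series $B$, jointly stationary with $X_R$, such that $B(t)$ is Bernoulli$(\varepsilon)$ and independent of $(\bar B(t-1),\bar X_R(t))$. These series can be chosen so that, with $\beta_0$ formed from $B$ as in Definition 3.3,*

$$
\liminf_{n\to\infty}\mathbb E\beta_0Y(n)\ge W(\varepsilon,\tau).
$$

*Proof* Put $Q=\bar X_R(0)$, $X^n=(X_R(1),\dots,X_R(n))$ and $\ell=t_K$. By the chain rule,

$$
I(X^n;Q)=\sum_{j=1}^n\big\{I(X_R(j);\bar X_R(j-1))-I(X_R(j);X^{j-1})\big\}.
$$

The terms tend to zero by (F) and stationarity, so $I(X^n;Q)=o(n)$.

Couple independent Bernoulli$(\varepsilon)$ variables $B'=(B'(1),\dots,B'(n))$ with $X^n$ in such a way that

$$
\mathbb E\sum_{j\le n-\ell}\beta'_jY(j)\ge(n-\ell)W(\varepsilon,\tau)-1 .
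$$

Take $B'$ conditionally independent of $Q$ given $X^n$. Then $I(B';Q)=o(n)$.

We remove the remaining dependence on $Q$ by Marton's sequential coupling. Let

$$
p_j=\mathbb P\{B'(j)=1\mid Q,B'(1),\dots,B'(j-1)\}.
$$

Using fresh randomness, draw $U_j$ uniformly from $[0,p_j]$ if $B'(j)=1$, and from $(p_j,1]$ otherwise. The $U_j$ are independent uniform variables and are jointly independent of $Q$. Hence the variables $B''(j)=1\{U_j\le\varepsilon\}$ are independent Bernoulli$(\varepsilon)$ and jointly independent of $Q$. By Pinsker's inequality and the chain rule,

$$
\sum_j\mathbb P\{B''(j)\ne B'(j)\}=\sum_j\mathbb E|p_j-\varepsilon|\le\sqrt{nI(B';Q)/2}=o(n).
$$

The $\beta_j$ are bounded, and the $Y(j)$ are uniformly integrable. Consequently

$$
\mathbb E\sum_{j\le n-\ell}\beta''_jY(j)\ge nW(\varepsilon,\tau)-o(n). \tag{B.3}
$$

Let $\kappa(\cdot\mid Q,X^n)$ be the conditional law of $B''$. Take the whole series $X_R$ and an independent phase $\vartheta$, uniform modulo $n$. For each $u\equiv\vartheta$ modulo $n$, draw the block $(B(u-n+1),\dots,B(u))$ from

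$$
\kappa\big(\cdot\mid\bar X_R(u),X_R(u+1),\dots,X_R(u+n)\big),
$$

using independent randomness for different blocks. The random phase makes $(B,X_R)$ stationary.

Given $\vartheta$, the block ending at $u$ has the product Bernoulli law and is independent of $\bar X_R(u)$. All earlier blocks are functions of $\bar X_R(u)$ and of independent randomness. The block is thus independent of $(\bar X_R(u),\bar B(u-n))$, which implies the stated independence.

Finally, average $\mathbb E\beta_0Y(n)$ over the $n$ positions of time zero in its block. The first $n-\ell$ positions give the sum in (B.3), and the other $\ell$ terms are bounded. □

*Proof of Theorem 3.4* For a homogeneous strategy we have $w_k=w(t_k)$, where $w(t)$ is stationary jointly with $X$, is $\mathcal F_t$-measurable, and has conditional mean one given $\mathcal F_{t-1}$. Let $U_t$ be independent uniform variables, independent of $X$. As in rejection sampling, put $B(t)=1\{U_t\le\varepsilon w(t)\}$.

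Given $\mathcal F_{t-1}$ and all earlier uniform variables, $B(t)$ equals one with probability $\varepsilon$. So the $B(t)$ are independent Bernoulli$(\varepsilon)$ variables. On the other hand,

$$
\mathbb E(\beta_j\mid X)=\prod_{t\in\tau}w(j+t)-1 ,
$$

and hence $\mathbb E\beta_jY(j+h)=\mathrm{ACE}_s(h)$ for every $j$. The vector $(Y(1+h),\dots,Y(n+h))$ has the law of $(Y(1),\dots,Y(n))$. Averaging over $j\le n$ thus gives $\mathrm{ACE}_s(h)\le W_n(\varepsilon,\tau)$ for all $n$, which is (i).

For (ii), apply Lemma B.2 with $X_R=Y$ and $n=h$, and take $X_a=B$. Setting $X_a(t)$ to one has density $B(t)/\varepsilon$, so that $\mathrm{ACE}_s(h)=\mathbb E\beta_0Y(h)$. □

**Lemma B.3** *Let $D_1,\dots,D_n$ be martingale differences with $|D_j|\le M$, and let $Y\in\mathbb R^n$ be any integrable vector on the same space. Then $|\mathbb E\langle D,Y\rangle|\le M\,m(Y)$.*

*Proof* With fresh independent uniform variables $U_j$, let $\xi_j=1$ if $U_j\le(1+D_j/M)/2$, and $\xi_j=-1$ otherwise. As in the preceding proof, the $\xi_j$ are independent fair signs, and $\mathbb E(\xi_j\mid D,Y)=D_j/M$. The same applies to $-D$. □

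The following lemma is a distributional form of (A3), and we do not claim it as new. Its Gaussian analogue and the lifting in its proof are due to Liu (2025). To our recollection, Liu and Zadik (2026) obtain a Bernoulli statement of this kind by a different method. Our derivation relies only on Appendix A.

**Lemma B.4** *For every integrable $Y\in\mathbb R^n$ we have $m(Y)\le60\,J(Y)$ and $J(Y)\le8C_0\,m(Y)$.*

*Proof* Suppose that $\mathbb E\|Y-\tilde Y\|_1\le\eta$. Gluing couplings gives $|m(Y)-m(\tilde Y)|\le\eta$. Data processing and (A.1) give $J(Y)\le2J(\tilde Y)+4\eta$, and the same with the two vectors exchanged. It therefore suffices to prove $m\le30J$ and $J\le4C_0m$ when $Y$ has finitely many values, with rational probabilities.

*First inequality.* Fix a coupling of $\xi$ and $Y$. Let $r_k=2^k$ for $k_0\le k\le k_1$, where $r_{k_1}$ bounds all $|Y_i|$. Put $\hat Y^{k_1}=0$. For $k<k_1$, let $\hat Y^k$ attain $\Phi_Y(r_k)$ up to an arbitrarily small error. Take these vectors and $\xi$ to be conditionally independent given $Y$. Write

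$$
I_k=I(Y;\hat Y^k),\qquad e_k=\mathbb Ec_{r_k}(Y-\hat Y^k).
$$

For $k_0\le k<k_1$, put $\Delta_i^k=\hat Y_i^k-\hat Y_i^{k+1}$ if $|\hat Y_i^j-\hat Y_i^{j+1}|\le3r_j$ for all $j$ with $k\le j<k_1$. Otherwise put $\Delta_i^k=0$.

We first bound the remainder $Y-\sum_k\Delta^k$ in coordinate $i$. If $|Y_i-\hat Y_i^k|\le r_k$ for all $k$, no increment is removed and the remainder is at most $r_{k_0}$. Otherwise let $l<k_1$ be the largest index at which this inequality fails. The increments with $k>l$ are retained and add up to $\hat Y_i^{l+1}$. The remainder is then at most $r_{l+1}+3\sum_{k\le l}r_k\le8r_l$, while coordinate $i$ contributes one to $c_{r_l}(Y-\hat Y^l)$. Hence

$$
\mathbb E\Big\|Y-\sum_k\Delta^k\Big\|_1\le nr_{k_0}+8\sum_kr_ke_k .
$$

Next, $(\Delta_i^k)^2$ is at most $9r_k^2$, and also at most $2(Y_i-\hat Y_i^k)^2+2(Y_i-\hat Y_i^{k+1})^2$. This yields $\mathbb E\|\Delta^k\|_2^2\le9r_k^2(e_k+e_{k+1})$. The vector $\Delta^k$ is a function of $(\hat Y^j)_{j\ge k}$. By conditional independence, the mutual information between this family and $\xi$ is at most $\sum_{j\ge k}I_j$. So (A1) gives

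$$
\mathbb E\langle\xi,\Delta^k\rangle\le r_k\sum_{j\ge k}I_j+\tfrac92r_k(e_k+e_{k+1}).
$$

Adding these bounds, we obtain

$$
\mathbb E\langle\xi,Y\rangle\le nr_{k_0}+15\sum_kr_k(I_k+e_k).
$$

The term of the sum with $k=k_1$ is at most $\mathbb E\|Y\|_2^2/r_{k_1}$. For the other terms we use $r_k\Phi_Y(r_k)\le2\int_{r_{k-1}}^{r_k}\Phi_Y(r)\,dr$. Letting the errors vanish, and then $k_0\to-\infty$ and $k_1\to\infty$, gives $m(Y)\le30J(Y)$.

*Second inequality.* Let $\mu$ be the law of $Y$, supported on $q$ points, and let $N$ be a multiple of the denominators of its probabilities. Let $T\subset\mathbb R^{nN}$ consist of the sequences of $N$ vectors with empirical law $\mu$. Let $G=(G_1,\dots,G_N)$ be uniform on $T$, so that each $G_j$ has law $\mu$. For any $\hat G$, statement (A2) and the inequality $H(G\mid\hat G)\le\sum_jH(G_j\mid\hat G_j)$ give

$$
I(G;\hat G)\ge\sum_jI(G_j;\hat G_j)-q\log(N+1).
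$$

Therefore

$$
\Phi_G(r)\ge N\Phi_Y(r)-q\log(N+1). \tag{B.4}
$$

Split $\xi\in\{-1,1\}^{nN}$ into $N$ blocks $\xi_j$ of length $n$. For $x\in T$, the empirical law of the pairs $(\xi_j,x_j)$ couples $\mu$ with the empirical law of the $\xi_j$. If the latter is at total variation distance $d_N$ from the uniform law, then

$$
\langle\xi,x\rangle/N\le m(Y)+2d_N\max\|Y\|_1 .
$$

Since $\mathbb Ed_N\to0$, it follows that

$$
\mathbb E\max_{x\in T}\langle\xi,x\rangle\le N\,m(Y)+o(N). \tag{B.5}
$$

Apply (A3) to $T$, and put $a_k=\min_{z\in T_k}\|G'-z\|_2$. For $r>0$, let $k(r)$ be the least $k$ with $a_k\le r2^{k/2}$, and let $\hat G$ be a point of $T_{k(r)}$ nearest to $G'$. Giving each point of $T_k$ the weight $2^{-k-1-2^k}$ uses total weight at most one. Hence $H(\hat G)\le2\,\mathbb E2^{k(r)}$. With (A.1) this yields

$$
\Phi_G(r)\le4\,\mathbb E2^{k(r)}+2\,\mathbb Ec_r(G-G').
$$

By the definition of $k(r)$, we have $2^{k(r)}\le1+\sum_k2^k\,1\{r<a_k2^{-k/2}\}$. Integrating up to any $r^*<\infty$, and using (A.1) and (A3), gives

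$$
\int_0^{r^*}\Phi_G(r)\,dr\le4r^*+4C_0\,\mathbb E\max_{x\in T}\langle\xi,x\rangle .
$$

Insert (B.4) and (B.5) and divide by $N$. Letting $N\to\infty$ and then $r^*\to\infty$ gives $J(Y)\le4C_0m(Y)$. □

*Proof of Theorem 3.7* Write $Y^n=(Y(1),\dots,Y(n))$, so that $W=\lim m(Y^n)/n$. Describing two consecutive blocks separately shows that $\Phi_{Y^n}(r)$ is subadditive in $n$. The limit defining $\Phi(r)$ therefore exists. Taking $\hat Y=0$ gives $\Phi_{Y^n}(r)/n\le\mathbb Ec_r(Y(0))$, which is integrable in $r$ by (A.1). By dominated convergence, $J(Y^n)/n\to J$. Lemma B.4 now gives $J/(8C_0)\le W\le60J$. It remains to show that

$$
K^{-2}W\le W(\varepsilon,\tau)\le2\varepsilon^{-K}W .
$$

For the upper bound, write $\beta_j=\sum_kD_j^{(k)}$, where

$$
D_j^{(k)}=\Big(\frac{B(j+t_k)}{\varepsilon}-1\Big)\prod_{i<k}\frac{B(j+t_i)}{\varepsilon}.
$$

For each $k$ these are martingale differences in $j$, bounded by $\varepsilon^{-k}$. Now apply Lemma B.3 and note that $\sum_{k\le K}\varepsilon^{-k}\le2\varepsilon^{-K}$.

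For the lower bound, note that a translate of $\tau$ meets at most $K(K-1)$ other translates. So $\{1,\dots,n\}$ splits into at most $K^2$ classes, within each of which the sets $j+\tau$ are disjoint. The functional $m$ is subadditive over sets of coordinates. Hence some class $A$ satisfies $m\big((Y(j))_{j\in A}\big)\ge m(Y^n)/K^2$.

Couple independent fair signs $(\xi_j)_{j\in A}$ with $Y^n$ in any way. Given $\xi$ and $Y^n$, draw $B$ with density

$$
\prod_{j\in A}(1+\xi_j\phi_j),\qquad\phi_j=\prod_{t\in\tau}\frac{B(j+t)-\varepsilon}{1-\varepsilon},
$$

with respect to the product Bernoulli$(\varepsilon)$ law. This is a density, because under the product law the $\phi_j$, $j\in A$, are independent, centred and bounded by one. Its average over $\xi$ is one, so $B$ has the product law.

Expand the density. Under the product law, a product of the $\phi_j$ over a non-empty subset of $A$ is orthogonal to $\beta_i$ unless all the sets $j+\tau$ involved lie in $i+\tau$. This happens only for the subset $\{i\}$, and $\mathbb E\beta_i\phi_i=1$. Thus $\mathbb E(\beta_i\mid\xi,Y^n)$ equals $\xi_i$ for $i\in A$ and is zero otherwise. It follows that $nW_n(\varepsilon,\tau)\ge m(Y^n)/K^2$. □

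*Proof of Corollary 3.8* Taking $\hat Y=Y^n$ shows that $\Phi(r)$ is at most the entropy rate. If that rate is zero, then $J=0$. Theorems 3.4 (i) and 3.7, applied to $Y$ and $-Y$, show that all effects vanish.

Conversely, suppose that $J=0$. Then $\Phi(r)=0$ when $r$ is half the smallest distance between values of $Y$. Rounding $\hat Y$ to the nearest values gives a reconstruction of $Y^n$ with mutual information $o(n)$ and with $o(n)$ expected errors. By Fano's inequality, the entropy rate is zero. A positive entropy rate therefore implies $J>0$, hence $W>0$, and Theorem 3.4 (ii) applies. □

*Proof of Theorem 4.2* The contrast equals $\mathbb ED_0Y(h)$, where

$$
D_t=\frac{X_a(t)}{\pi_V(t)}-\frac{1-X_a(t)}{1-\pi_V(t)} .
$$

In a $\Gamma$-extension these are stationary martingale differences bounded by $M$. Applying Lemma B.3 to $n$ consecutive shifts, and letting $n\to\infty$, proves (i).

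For (ii), apply Lemma B.2 with fair coins, $\tau=\{0\}$ and $n=h$, and put $\xi=2B-1$. Then $\mathbb E\xi(0)Y(h)\ge W-o(1)$. Join $\xi$ to $X_S$ so that $\xi$ and $X_a$ are conditionally independent given the whole series $X_R$. The joint series is stationary.

Iterating (4.1) shows that $\bar X_a(t)$ is independent of the whole series $X_R$ given $\bar X_R(t)$. Consequently

$$
\bar X_a(t)\perp\!\!\!\perp(X_R,\xi)\mid\bar X_R(t).
$$

This has two implications. First,

$$
\mathbb P\{X_a(t)=1\mid\bar X_a(t-1),X_R,\xi\}=\pi_S(t). \tag{B.6}
$$

Second, in view of Lemma B.2, $\xi(t)$ is a fair sign independent of $(\bar X_S(t),\bar\xi(t-1))$.

Fix $\theta$ with $|\theta|\le\delta$, and write $\pi=\pi_S(t)$ and $\omega=\pi/(1-\pi)$. Both $|\theta\omega|$ and $|\theta/\omega|$ are at most $(\Gamma-1)/(\Gamma+1)$. Using fresh randomness, draw a sign $\zeta(t)$ with mean $-\theta/\omega$ if $X_a(t)=1$, and with mean $\theta\omega$ if $X_a(t)=0$. Form $X_V$ by adding to $X_S$ the two latent components

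$$
(U_1(t),U_0(t))=\begin{cases}(\xi(t),\zeta(t))&\text{if }X_a(t)=1,\\(\zeta(t),\xi(t))&\text{if }X_a(t)=0.\end{cases}
$$

Earlier values of $\zeta$ are functions of $\bar X_S(t-1)$ and of independent randomness, so conditioning on them does not affect the two implications above. Given $\mathcal F_{t-1}$ and $X_R(t)$, the triple $(X_a(t),U_1(t),U_0(t))$ therefore takes the values $(1,u_1,u_0)$ and $(0,u_1,u_0)$ with probabilities

$$
\tfrac14\pi(1-\theta u_0/\omega)\quad\text{and}\quad\tfrac14(1-\pi)(1+\theta\omega u_1),
$$

respectively. Hence

$$
\frac{\pi_V(t)}{1-\pi_V(t)}=\omega\,\frac{1-\theta U_0(t)/\omega}{1+\theta\omega U_1(t)} .
$$

The last fraction lies in $[1/\Gamma,\Gamma]$, so $X_V$ is a $\Gamma$-extension.

We now average over $\zeta(t)$ with $X_S$ and $\xi$ fixed. On $\{X_a(t)=1\}$ the mean of $(1-\theta\zeta(t)/\omega)^{-1}$ is one, so the mean of $1/\pi_V(t)$ is $1/\pi+\theta\xi(t)$. On $\{X_a(t)=0\}$ the mean of $(1+\theta\omega\zeta(t))^{-1}$ is one, so the mean of $1/(1-\pi_V(t))$ is $1/(1-\pi)-\theta\xi(t)$. Thus

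$$
\mathbb E(D_t\mid X_S,\xi)=\frac{X_a(t)}{\pi}-\frac{1-X_a(t)}{1-\pi}+\theta\xi(t).
$$

By (B.6), the difference of the first two terms has conditional mean zero given $X_R$. The contrast is therefore $\theta\,\mathbb E\xi(0)Y(h)$. Letting $\theta$ range over $[-\delta,\delta]$ proves (ii). □
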